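\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{appendix}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\mdp}{\mathrm{MDP}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Cbar}{\overline{C}_{\rho}}
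\newcommand{\Kbar}{\overline{K}}
\newcommand{\dgap}{\overline{d}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Convergence Proof for Fictitious Play\\ in General Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Yang, Wang and Minca showed that a single-loop fictitious play algorithm
approaches the entropy-regularized Nash equilibrium of a stationary mean-field
game at the rate $\tO(T^{-1/5})$. We give a short, self-contained proof of
their theorem, with the same algorithm, assumptions, step sizes and bounds. We
take the logarithm of the policy update, integrate it against the optimal
occupancy measure, and sum by parts, as in the analysis of the fixed-share
forecaster. The quantity that telescopes is linear in the occupancy measure.
For this reason the proof needs no continuity estimate for the
Kullback--Leibler divergence, and no formula or lower bound for the optimal
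policies.
\end{abstract}

\section{Introduction}

Reinforcement learning with many interacting agents is hard because the joint
state space grows exponentially with the population. Mean-field games (MFG)
\citep{huang2006,lasry2007} avoid this growth when the agents are
interchangeable. One representative agent plays against the distribution of
the population's states. A stationary Nash equilibrium is then a policy and a
distribution such that the policy is optimal against the distribution and
leaves it invariant.

Under a contraction condition, the equilibrium can be computed by repeatedly
solving the Markov decision process (MDP) defined by the current distribution
\citep{guo2019}. \citet{xie2020,xie2021} showed that these MDPs need not be
solved. One policy step and one small step of the distribution per iteration
suffice, and the average error after $T$ iterations is $\tO(T^{-1/5})$.

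Their proof uses eight lemmas. Its main part is a recursion for the
Kullback--Leibler (KL) divergence between the current optimal policy and the
iterate. The optimal policy changes at every iteration, so the recursion has to
compare divergences with different first arguments. The divergence is not
Lipschitz near the boundary of the simplex, and the comparison therefore also
calls for a lower bound on all optimal policies, which is derived from their
Boltzmann form. This leads us to ask:
\begin{center}
Can the theorem be proved without comparing one KL divergence with another?
\end{center}

It can. A KL divergence is a cross-entropy minus an entropy, and only the
entropy of the moving optimal policy causes the difficulty. We telescope the
cross-entropy alone. It is the integral of the bounded function $-\log\pi_t$
against an optimal state-action occupancy measure, so the whole effect of the
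changing MDP is bounded by one use of H\"older's inequality.

\paragraph{Our Contributions.}
We prove Theorem~1 of \citet{xie2020} in full from one elementary lemma
(Appendices~\ref{app:lemma} and~\ref{app:main}). The lemma holds for an
arbitrary sequence of MDPs, and it uses nothing about their optimal policies
except optimality. The only outside tools are the inequalities of H\"older,
Jensen and Pinsker. Our argument also accounts for a second-order term that the
original proof omits (see Section~\ref{sec:results}). Changing two estimates
gives their second theorem, which has a weaker concentrability assumption.

\paragraph{Related Works.}
Later finite-time analyses change the algorithm or the model.
\citet{mao2022} study natural actor-critic with linear function approximation.
\citet{yardim2023} show that a Euclidean mirror ascent operator contracts in
finite games with sufficiently strong regularization. \citet{zhang2024} obtain
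the faster rate $\tO(T^{-1/3})$ for finite-horizon graphon games, using a
policy step size that does not shrink with $T$. \citet{zeng2025} treat
average-reward games under a herding condition. The last three works assume
that rewards and transitions are Lipschitz in the mean field, which is not
assumed here. To our knowledge, the argument of \citet{xie2020,xie2021} is the
only earlier proof of their theorem under its own hypotheses.

Our ingredients are known, and what we add is their use in this problem. The
policy update is a regularized form of the fixed-share forecaster of
\citet{herbster1998}. Our summation by parts is the one that
\citet[proof of Theorem~2]{cesabianchi2012} use for that forecaster, and our
bound on the normalizing constant adapts the usual small-loss estimate for
exponential weights \citep[Section~2.4]{cesabianchi2006}. The telescoping of
values along a trajectory is the performance difference argument of
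\citet{kakade2002}, which \citet{evendar2009} combined with a forecaster at
each state. Path lengths of policies \citep{fei2020} and of occupancy measures
\citep{zhao2022} are established measures of change in online MDPs. The passage
from a KL bound to convergence of the policy and the mean field follows
\citet{xie2020}.

\paragraph{Notations.}
The set of probability measures on $\mathcal{X}$ is $\Delta(\mathcal{X})$. For
a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. For
$p,q\in\Delta(\mA)$ with $\mA$ finite, let
$\KL(p\Vert q):=\sum_a p(a)\log\frac{p(a)}{q(a)}$, with $0\log0=0$. Pinsker's
inequality states that $\|p-q\|_1^2\le2\KL(p\Vert q)$. All functions and
policies are measurable.

\section{Background and Preliminaries}\label{sec:prelim}

This section recalls the model of \citet{xie2020}.

\subsection{Mean-Field Games and Mean Embedding}

The state space $\mS\subseteq\R^d$ is compact, the action space $\mA$ is
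finite, and $\gamma\in(0,1)$ is the discount factor. A policy is a map
$\pi:\mS\to\Delta(\mA)$. Let $k$ be a positive definite kernel on $\mS$ with
reproducing kernel Hilbert space $\mH$. A population distribution
$\mL\in\Delta(\mS)$ is represented by its embedding
$\mu_{\mL}:=\E_{x\sim\mL}[k(x,\cdot)]$, and $\mM\subseteq\mH$ denotes the
convex set of all embeddings.

\begin{assumption}\label{as:kernel}
The kernel is universal, and $k(s,s)\le1$ for all $s\in\mS$.
\end{assumption}

Thus $\mu_{\mL}$ determines $\mL$, and $\|\mu_{\mL}\|_{\mH}\le1$. In particular,
$\mM$ has diameter at most $2$.

Each $\mu\in\mM$ defines a decision process $\mdp_\mu$, with reward
$r(s,a,\mu)\in[0,R_{\max}]$ and transition kernel $\mathrm{P}(\cdot|s,a,\mu)$.
If a population with embedding $\mu=\mu_{\mL}$ plays $\pi$ for one step, its
embedding becomes
\[
\Gamma_2(\pi,\mu):=\mu_{\mL^+},\qquad
\mL^+:=\int_{\mS}\sum_{a\in\mA}\pi(a|s)\,\mathrm{P}(\cdot|s,a,\mu)\,\mL(\dd s).
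\]

\subsection{Entropy Regularization}

Fix $\lambda>0$, and let $(s_n,a_n)_{n\ge0}$ be a trajectory of $\pi$ in
$\mdp_\mu$. The regularized value function and Q-function are
\begin{align}
V^{\pi}_{\mu}(s)&:=\E\Big[\sum_{n\ge0}\gamma^n
 \big(r(s_n,a_n,\mu)-\lambda\log\pi(a_n|s_n)\big)\;\Big|\;s_0=s\Big],\notag\\
Q^{\pi}_{\mu}(s,a)&:=r(s,a,\mu)
 +\gamma\,\E_{s'\sim\mathrm{P}(\cdot|s,a,\mu)}\big[V^{\pi}_{\mu}(s')\big].
 \label{eq:Q}
\end{align}
Conditioning on the first step gives
\begin{equation}\label{eq:bellman}
V^{\pi}_{\mu}(s)=\sum_{a}\pi(a|s)\big(Q^{\pi}_{\mu}(s,a)-\lambda\log\pi(a|s)\big).
\end{equation}
Entropies on $\mA$ lie in $[0,\log|\mA|]$, so $0\le V^\pi_\mu\le V_{\max}$ and
$0\le Q^\pi_\mu\le Q_{\max}$, where
\[
V_{\max}:=\frac{R_{\max}+\lambda\log|\mA|}{1-\gamma},\qquad
Q_{\max}:=R_{\max}+\gamma V_{\max}=V_{\max}-\lambda\log|\mA|.
\]

\paragraph{Single-Agent MDP.}
Fix an initial distribution $\nu_0\in\Delta(\mS)$ and put
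$J_\mu(\pi):=\E_{s\sim\nu_0}[V^\pi_\mu(s)]$. Let $\Gamma_1^\lambda(\mu)$ be the
optimal regularized policy of $\mdp_\mu$. It maximizes $V^\pi_\mu(s)$ at every
$s$, and hence maximizes $J_\mu$. Its discounted visitation distribution is
\[
\rho_\mu:=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb{P}(s_n\in\cdot\,),
\]
where the trajectory starts from $\nu_0$ and follows $\Gamma_1^\lambda(\mu)$ in
$\mdp_\mu$.

\begin{defn}
A pair $(\pi^*,\mu^*)$ is a regularized Nash equilibrium (NE) if
$\pi^*=\Gamma_1^\lambda(\mu^*)$ and $\mu^*=\Gamma_2(\pi^*,\mu^*)$.
\end{defn}

As in \citet{xie2020}, the assumptions below are stated relative to such a
pair. We fix it and write $\rho^*:=\rho_{\mu^*}$.

\section{Fictitious Play Algorithm for MFG}

Algorithm~\ref{alg} is the method of \citet{xie2020}, with the constant step
sizes used in their theorems. The initial pair is arbitrary.

\begin{algorithm}[ht]
\caption{Mean-embedded fictitious play \citep{xie2020}}\label{alg}
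\begin{algorithmic}[1]
\State Input: a policy $\pi_0$, an embedding $\mu_0\in\mM$, and parameters
$\alpha,\beta,\eta$.
\For{$t=0,1,\dots,T-1$}
\State Obtain an estimate $\Qhat_t:\mS\times\mA\to[0,Q_{\max}]$ of
$Q_t:=Q^{\pi_t}_{\mu_t}$.
\State For all $(s,a)$, set
\begin{equation}\label{eq:policy}
\pihat_{t+1}(a|s)\propto\pi_t(a|s)^{1-\alpha\lambda}e^{\alpha\Qhat_t(s,a)},
\qquad
\pi_{t+1}(a|s)=(1-\eta)\pihat_{t+1}(a|s)+\frac{\eta}{|\mA|}.
\end{equation}
\State Set
\begin{equation}\label{eq:field}
\mu_{t+1}=(1-\beta)\mu_t+\beta\,\Gamma_2(\pi_{t+1},\mu_t).
\end{equation}
\EndFor
\State Output: $(\pi_t,\mu_t)$ for $t=1,\dots,T$.
\end{algorithmic}
\end{algorithm}

We require of the parameters only what the original analysis also requires:
\begin{equation}\label{eq:range}
0<\alpha\lambda<1,\qquad 0<\beta\le1,\qquad 0<\eta\le\tfrac12.
\end{equation}
The optimal policy at iteration $t$ and its visitation distribution are denoted
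by
\[
\pi^*_{t+1}:=\Gamma_1^\lambda(\mu_t),\qquad \rho^*_t:=\rho_{\mu_t}.
\]
We say that policy evaluation has accuracy $\varepsilon$ if
\begin{equation}\label{eq:eval}
\E_{s\sim\rho^*_t}\Big[\big\|Q_t(s,\cdot)-\Qhat_t(s,\cdot)\big\|_\infty^2\Big]
\le\varepsilon^2\qquad\text{for }1\le t<T.
\end{equation}

\section{Main Results}\label{sec:results}

Policies are compared by
\[
D(\pi,\pi'):=\E_{s\sim\rho^*}\big[\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1\big].
\]
The next four assumptions are those of \citet{xie2020}, with their numbering.
Each is required for all $\mu,\mu'\in\mM$ and all policies $\pi,\pi'$, with
fixed positive constants.

\begin{assumption}\label{as:G1}
$D\big(\Gamma_1^\lambda(\mu),\Gamma_1^\lambda(\mu')\big)\le d_1\|\mu-\mu'\|_{\mH}$.
\end{assumption}

\begin{assumption}\label{as:G2}
The population update satisfies
\[
\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|_{\mH}\le d_2D(\pi,\pi'),\qquad
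\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi,\mu')\|_{\mH}\le d_3\|\mu-\mu'\|_{\mH}.
\]
\end{assumption}

\begin{assumption}\label{as:conc}
The densities of $\rho_\mu$ and $\rho^*$ with respect to each other satisfy
\[
\Big\|\frac{\dd\rho_\mu}{\dd\rho^*}\Big\|_\infty\le C_\rho,\qquad
\E_{\rho_\mu}\Big[\Big(\frac{\dd\rho^*}{\dd\rho_\mu}\Big)^2\Big]\le\Cbar^{2}.
\]
\end{assumption}

\begin{assumption}\label{as:visit}
$\|\rho_\mu-\rho_{\mu'}\|_1\le d_0\|\mu-\mu'\|_{\mH}$.
\end{assumption}

Below, $\lesssim$ hides a factor that depends only on $|\mA|$, $\gamma$,
$R_{\max}$, the constants in the assumptions, the constants
$c_\eta,c_\alpha,c_\beta$, and an upper bound on $\lambda$. Fully explicit
bounds are given in \eqref{eq:Kbar}, \eqref{eq:delta} and \eqref{eq:e}.

\begin{thm}[{\citealp[Theorem~1]{xie2020}}]\label{thm:main}
Let Assumptions~\ref{as:kernel}--\ref{as:visit} hold with $d_1d_2+d_3<1$. Run
Algorithm~\ref{alg} for $T\ge2$ iterations, with evaluation accuracy
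$\varepsilon$ and
\[
\eta=c_\eta T^{-1},\qquad\alpha=c_\alpha T^{-2/5},\qquad\beta=c_\beta T^{-4/5},
\]
where $c_\eta,c_\alpha,c_\beta$ are any constants for which \eqref{eq:range}
holds. Then
\begin{align}
D\Big(\frac1T\sum_{t=1}^T\pi_t,\frac1T\sum_{t=1}^T\pi^*_t\Big)
\le\frac1T\sum_{t=1}^TD(\pi_t,\pi^*_t)
&\lesssim\frac1{\sqrt\lambda}\Big(\sqrt{\log T}\,T^{-1/5}+\sqrt\varepsilon\Big),
\label{eq:main1}\\
\Big\|\frac1T\sum_{t=1}^T\mu_t-\mu^*\Big\|_{\mH}
\le\frac1T\sum_{t=1}^T\|\mu_t-\mu^*\|_{\mH}
&\lesssim\frac1{\sqrt\lambda}\Big(\sqrt{\log T}\,T^{-1/5}+\sqrt\varepsilon\Big).
\label{eq:main2}
\end{align}
\end{thm}

The proof is in Appendices~\ref{app:lemma} and~\ref{app:main}. It also bounds
the distance from the averaged output to the NE, as shown in
Appendix~\ref{app:cor}.

\begin{cor}[{\citealp[Corollary~1]{xie2020}}]\label{cor:main}
In the setting of Theorem~\ref{thm:main},
\[
D\Big(\frac1T\sum_{t=1}^T\pi_t,\pi^*\Big)
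+\Big\|\frac1T\sum_{t=1}^T\mu_t-\mu^*\Big\|_{\mH}
\lesssim\frac1{\sqrt\lambda}\Big(\sqrt{\log T}\,T^{-1/5}+\sqrt\varepsilon\Big).
\]
\end{cor}

\paragraph{Comparison with the Original Proof.}
Our proof does without the recursion between successive KL divergences, the
Lipschitz estimate for the divergence, the Boltzmann formula for optimal
policies, the lower bound derived from that formula, and the three-point
identity of mirror descent. It keeps the performance difference argument and
the contraction of the mean field, and proves each in a few lines.

There are also two quantitative differences. First,
\citet[Appendix~B.1]{xie2020} apply the mirror descent inequality to
$\Qhat_t-\lambda\log\pi_t$, but record its second-order term as
$\alpha^2\|\Qhat_t\|_\infty^2/2$. Restoring the missing part by means of
$\pi_t\ge\eta/|\mA|$ would turn $\sqrt{\log T}$ into $\log T$ in the theorem.
Our estimate \eqref{eq:Z} includes this part and gives $\sqrt{\log T}$, as they
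stated. Second, their lower bound on optimal policies brings a term of order
$1/\lambda$ into a constant that is later hidden. No such term arises here.

\subsection{Guarantees with Square-Integrable Concentrability}

The uniform density bound in Assumption~\ref{as:conc} can be weakened, at the
cost of a slower rate, if policies are compared by
\[
W(\pi,\pi'):=\Big(\E_{s\sim\rho^*}\big[\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1^2\big]\Big)^{1/2}.
\]

\begin{thm}[{\citealp[Theorem~2 and Corollary~2]{xie2020}}]\label{thm:W}
In the hypotheses of Theorem~\ref{thm:main}, replace $D$ by $W$, replace the
first bound of Assumption~\ref{as:conc} by
$\E_{\rho_\mu}[(\dd\rho_\mu/\dd\rho^*)^2]\le C_\rho^2$, and take
$\alpha=c_\alpha T^{-4/9}$ and $\beta=c_\beta T^{-8/9}$. Then the conclusions of
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold with $W$ in place of
$D$ and with right-hand side
\[
\lambda^{-1/4}\big((\log T)^{1/4}\,T^{-1/9}+\varepsilon^{1/4}\big).
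\]
\end{thm}

Appendix~\ref{app:W} gives the two changes that the proof requires.

\section{Conclusion}

Single-loop fictitious play converges for two reasons. The policy update tracks
the optimal policies of any sequence of MDPs whose optimal occupancy measures
move slowly, and the mean-field update is a contraction perturbed by the
tracking error. The first fact does not involve the game. It may therefore be
useful for other algorithms that run regularized policy optimization alongside
a slowly updated parameter.

\appendix
\appendixpage

\section{Technical Lemma}\label{app:lemma}

Let $m_t(\dd s,a):=\rho^*_t(\dd s)\,\pi^*_{t+1}(a|s)$ be the optimal occupancy
measure of $\mdp_{\mu_t}$. It is a probability measure on $\mS\times\mA$, and we
write $m_t[f]$ for the integral of $f$ against it. Put
\[
K_t:=\E_{s\sim\rho^*_t}\Big[\KL\big(\pi^*_{t+1}(\cdot|s)\,\Vert\,\pi_{t+1}(\cdot|s)\big)\Big],
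\qquad
\Kbar:=\frac1T\sum_{t=0}^{T-1}K_t,
\]
and let $L:=\log(|\mA|/\eta)$ and $B:=Q_{\max}+\lambda L$.

\begin{lem}[Tracking]\label{lem:track}
Let $\mu_0,\dots,\mu_{T-1}\in\mM$ be arbitrary. If the policies follow
\eqref{eq:policy}, and \eqref{eq:range} and \eqref{eq:eval} hold, then
\[
\lambda\Kbar\le\frac{L}{\alpha T}\Big(1+\sum_{t=1}^{T-1}\|m_t-m_{t-1}\|_1\Big)+\xi,
\qquad\text{where}\quad
\xi:=\alpha BV_{\max}+\frac{2\eta}{\alpha}+2\varepsilon.
\]
\end{lem}

\begin{proof}
For $t\ge1$, let $\ell_t(s,a):=-\log\pi_t(a|s)$. Mixing in \eqref{eq:policy}
ensures that $0\le\ell_t\le L$. Fix $1\le t<T$ and write
$V_t:=V^{\pi_t}_{\mu_t}$.

\medskip\noindent\emph{Take logarithms.}
Fix a state $s$ and omit it from the notation. Let
$G:=\Qhat_t+\lambda\ell_t\in[0,B]$. The normalizing constant in
\eqref{eq:policy} is
\[
Z=\sum_a\pi_t(a)e^{\alpha G(a)}=\sum_a\pi_t(a)^{1-\alpha\lambda}e^{\alpha\Qhat_t(a)}.
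\]
The first form gives $Z\ge1$. The second gives
$Z\le|\mA|^{\alpha\lambda}e^{\alpha Q_{\max}}=e^{\alpha V_{\max}}$, by concavity
of $x^{1-\alpha\lambda}$. Since $x\ge e^{-\alpha B}(e^x-1)$ on $[0,\alpha B]$,
\begin{equation}\label{eq:Z}
\alpha\langle\pi_t,G\rangle\ge e^{-\alpha B}(Z-1)\ge(1-\alpha B)\log Z
\ge\log Z-\alpha^2BV_{\max}.
\end{equation}
Let $\varepsilon_t(s):=\|Q_t(s,\cdot)-\Qhat_t(s,\cdot)\|_\infty$. By
\eqref{eq:bellman}, $\langle\pi_t,G\rangle\le V_t+\varepsilon_t$. Moreover,
$\pi_{t+1}\ge(1-\eta)\pihat_{t+1}\ge e^{-2\eta}\pihat_{t+1}$. Hence, at every
$(s,a)$,
\begin{align}
\ell_{t+1}&\le(1-\alpha\lambda)\ell_t-\alpha\Qhat_t+\log Z+2\eta\notag\\
&\le(1-\alpha\lambda)\ell_t-\alpha(Q_t-V_t)
 +2\alpha\varepsilon_t+\alpha^2BV_{\max}+2\eta.\label{eq:pointwise}
\end{align}

\medskip\noindent\emph{Integrate against $m_t$.}
Run $\pi^*_{t+1}$ in $\mdp_{\mu_t}$ from $s_0\sim\nu_0$, so that
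$m_t[f]=(1-\gamma)\E\sum_{n\ge0}\gamma^nf(s_n,a_n)$. As $V_t$ is bounded,
$\sum_{n\ge0}\gamma^n\big(\gamma V_t(s_{n+1})-V_t(s_n)\big)=-V_t(s_0)$. Write
$r_t:=r(\cdot,\cdot,\mu_t)$. By \eqref{eq:Q}, the optimality of $\pi^*_{t+1}$,
and the definition of $J_{\mu_t}$, in this order,
\begin{align}
m_t[Q_t-V_t]&=m_t[r_t]-(1-\gamma)J_{\mu_t}(\pi_t)\notag\\
&\ge m_t[r_t]-(1-\gamma)J_{\mu_t}(\pi^*_{t+1})
=\lambda\,m_t[\log\pi^*_{t+1}].\label{eq:optimal}
\end{align}
The last integral is minus an average entropy, so it lies in $[-\log|\mA|,0]$.
It equals $K_t-m_t[\ell_{t+1}]$ by the definition of $K_t$. Also,
$m_t[\varepsilon_t]\le\varepsilon$ by \eqref{eq:eval}. Integrating
\eqref{eq:pointwise} and using \eqref{eq:optimal} therefore gives
\begin{equation}\label{eq:step}
\alpha\lambda K_t\le(1-\alpha\lambda)\,m_t[\ell_t-\ell_{t+1}]+\alpha\xi.
\end{equation}

\medskip\noindent\emph{Sum by parts.}
Since $0\le\ell_t\le L$,
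\begin{align*}
\sum_{t=1}^{T-1}m_t[\ell_t-\ell_{t+1}]
&=m_0[\ell_1]-m_{T-1}[\ell_T]+\sum_{t=1}^{T-1}(m_t-m_{t-1})[\ell_t]\\
&\le L\Big(1+\sum_{t=1}^{T-1}\|m_t-m_{t-1}\|_1\Big).
\end{align*}
Sum \eqref{eq:step} over $1\le t<T$, add
$\alpha\lambda K_0\le\alpha\lambda\,m_0[\ell_1]\le\alpha\lambda L$, and divide
by $\alpha T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first inequalities in \eqref{eq:main1} and \eqref{eq:main2} hold by
convexity. For the others, write $\delta_t:=D(\pi_t,\pi^*_t)$,
$e_t:=\|\mu_t-\mu^*\|_{\mH}$ and $\dgap:=1-d_1d_2-d_3\in(0,1)$.

\paragraph{Step 1: Convergence of Policy.}
Because $\mM$ has diameter at most $2$, \eqref{eq:field} gives
$\|\mu_t-\mu_{t-1}\|_{\mH}\le2\beta$. The triangle inequality and
Assumptions~\ref{as:G1}, \ref{as:conc} and~\ref{as:visit} then yield
\begin{align}
\|m_t-m_{t-1}\|_1
&\le\|\rho^*_t-\rho^*_{t-1}\|_1
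 +\E_{s\sim\rho^*_t}\big[\|\pi^*_{t+1}(\cdot|s)-\pi^*_t(\cdot|s)\|_1\big]\notag\\
&\le2\beta d_0+C_\rho D(\pi^*_{t+1},\pi^*_t)\le2\beta(d_0+C_\rho d_1).
\label{eq:drift}
\end{align}
By Lemma~\ref{lem:track}, the choice of parameters, and $L,B\lesssim\log T$,
\begin{equation}\label{eq:Kbar}
\lambda\Kbar\le\frac{L}{\alpha T}+\frac{2\beta L(d_0+C_\rho d_1)}{\alpha}
+\alpha BV_{\max}+\frac{2\eta}{\alpha}+2\varepsilon
\lesssim T^{-2/5}\log T+\varepsilon.
\end{equation}
Next, change measure from $\rho^*$ to $\rho^*_t$. The Cauchy--Schwarz
inequality, Assumption~\ref{as:conc} and Pinsker's inequality give
$\delta_{t+1}\le\Cbar\sqrt{2K_t}$. By concavity of the square root,
\begin{equation}\label{eq:delta}
\frac1T\sum_{t=1}^T\delta_t\le\Cbar\sqrt{2\Kbar}.
\end{equation}
Together with \eqref{eq:Kbar}, this proves \eqref{eq:main1}.

\paragraph{Step 2: Convergence of the Mean Field.}
Recall that $\pi^*_t=\Gamma_1^\lambda(\mu_{t-1})$ and
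$\pi^*=\Gamma_1^\lambda(\mu^*)$. Assumption~\ref{as:G1} thus gives
\begin{equation}\label{eq:triangle}
D(\pi_t,\pi^*)\le\delta_t+d_1e_{t-1}.
\end{equation}
Subtract $\mu^*=\Gamma_2(\pi^*,\mu^*)$ from \eqref{eq:field} and apply
Assumption~\ref{as:G2} to obtain
\[
e_t\le(1-\beta)e_{t-1}+\beta\big(d_2D(\pi_t,\pi^*)+d_3e_{t-1}\big)
\le(1-\beta\dgap)e_{t-1}+\beta d_2\delta_t.
\]
Summing over $1\le t\le T$ and using $\sum_{t=1}^Te_{t-1}\le2+\sum_{t=1}^Te_t$,
we get
\begin{equation}\label{eq:e}
\frac1T\sum_{t=1}^Te_t\le\frac{2}{\dgap\beta T}
+\frac{d_2}{\dgap}\cdot\frac1T\sum_{t=1}^T\delta_t.
\end{equation}
Since $\beta T=c_\beta T^{1/5}$, the bound \eqref{eq:main2} follows from
\eqref{eq:main1}.\qed

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Convexity, \eqref{eq:triangle} and $e_0\le2$ give
\[
D\Big(\frac1T\sum_{t=1}^T\pi_t,\pi^*\Big)
\le\frac1T\sum_{t=1}^T(\delta_t+d_1e_t)+\frac{2d_1}{T}.
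\]
Now apply \eqref{eq:main1} and \eqref{eq:main2}.\qed

\section{Proof of Theorem~\ref{thm:W}}\label{app:W}

Only the two changes of measure in Step~1 need attention. For the first,
\[
\E_{\rho^*}\big[(\dd\rho^*_t/\dd\rho^*)^2\big]
=\E_{\rho^*_t}\big[\dd\rho^*_t/\dd\rho^*\big]\le C_\rho.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:drift} holds with $W$ in place of
$D$ and $\sqrt{C_\rho}$ in place of $C_\rho$. With the new step sizes,
Lemma~\ref{lem:track} gives $\lambda\Kbar\lesssim T^{-4/9}\log T+\varepsilon$.

For the second, let $f(s):=\|\pi_{t+1}(\cdot|s)-\pi^*_{t+1}(\cdot|s)\|_1$. Then
$f^4\le4f^2$, so the Cauchy--Schwarz and Pinsker inequalities give
\[
W(\pi_{t+1},\pi^*_{t+1})^2=\E_{\rho^*}[f^2]
\le\Cbar\big(\E_{\rho^*_t}[f^4]\big)^{1/2}\le\Cbar\sqrt{8K_t}.
\]
By concavity, $\frac1T\sum_{t=1}^TW(\pi_t,\pi^*_t)\le\Cbar^{1/2}(8\Kbar)^{1/4}$,
which is the required policy bound. Step~2 and Appendix~\ref{app:cor} apply with
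$W$ in place of $D$, because $W$ is also jointly convex and satisfies the
triangle inequality. The first term on the right of \eqref{eq:e} is now of order
$T^{-1/9}$, and the remaining bounds follow.\qed

\end{document}
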